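# A Direct Proof of Global Convergence for a Spectral Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*Deng, Chen and Wan proved that the spectral PRP algorithm of Wan, Yang and Wang, with its Wolfe-type line search, satisfies* $\liminf_{k\to\infty}\|g_k\|=0$ *if the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof. The ratio* $\|d_k\|/\|g_k\|^2$ *tends to infinity, and the gradients tend to zero along the iterations at which it increases. The proof needs no Zoutendijk condition, no upper bound on the directions and no iterated recursion. It applies to every continuously differentiable function with a bounded initial level set. For a function that is bounded below and has a Lipschitz gradient, the same estimates give an* $O(\epsilon^{-2})$ *iteration bound.*

**Keywords:** unconstrained optimization, spectral conjugate gradient, global convergence

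**Mathematics Subject Classification:** 90C30, 65K05

## 1 Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. We are concerned with the problem

$$\min f(x),\quad x\in R^n. \tag{1.1}$$

A conjugate gradient method for (1.1) takes steps $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ combines the current gradient with the preceding direction. We use the Euclidean norm and write

$$g_k=g(x_k),\qquad s_k=\alpha_kd_k,\qquad y_k=g_{k+1}-g_k.$$

The spectral Polak-Ribière-Polyak (PRP) method of Wan, Yang and Wang [7] uses the directions

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge1), \tag{1.2}$$

with

$$\beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad 
\theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}-\frac{(d_{k-1}^Tg_k)(g_k^Tg_{k-1})}{\|g_k\|^2\|g_{k-1}\|^2}. \tag{1.3}$$

Its stepsizes obey the Wolfe-type conditions

$$f(x_k)-f(x_{k+1})\ge\rho\|s_k\|^2, \tag{1.4}$$

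$$g_{k+1}^Td_k\ge-2\sigma\alpha_k\|d_k\|^2. \tag{1.5}$$

**Algorithm 1 (Spectral PRP algorithm of [7], as studied in [2]).**

**Step 0** Fix $0<\rho<\sigma<1$, a tolerance $\epsilon\ge0$ and $x_0\in R^n$. Put $k=0$.

**Step 1** Stop if $\|g_k\|\le\epsilon$. Otherwise form $d_k$ from (1.2) and (1.3).

**Step 2** Take any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.4) and (1.5).

**Step 3** Increase $k$ by one and go to Step 1.

We allow $\epsilon=0$ so that infinite runs can be discussed.

The convergence analysis in [7] assumed that $0<g_k^Tg_{k-1}\le2\|g_k\|^2$. Deng, Chen and Wan [2, Theorem 2.5] removed this hypothesis and proved $\liminf\|g_k\|=0$ under Assumptions 1 and 2 below. They suppose that the gradient norms stay away from zero, expand $\|d_k\|^2$, complete a square, and iterate the resulting inequality. This shows that $\|d_k\|^2/\|g_k\|^4$ grows at most linearly. Divergence of the harmonic series then contradicts the Zoutendijk condition [9].

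The shortest earlier route known to us is the boundedness argument of Zhang, Zhou and Li [8], given for a three-term PRP method. Transferred to Algorithm 1, it starts from a supposed lower bound $\gamma>0$ and an upper bound $\Gamma$ for $\|g_k\|$. With $L$ a Lipschitz constant of $g$, these give

$$\|d_{k+1}\|\le\Gamma+\frac{\Gamma L}{\gamma^2}\|s_k\|\,\|d_k\|.$$

One chooses an index beyond which the coefficient of $\|d_k\|$ is at most some $r<1$, bounds $\|d_k\|$ by a geometric series, and returns to the line search for a contradiction.

Both arguments control the growth of the directions over many iterations. We show that this stage can be omitted. Substituting the line search estimate into the estimate for the next direction absorbs its additive term. The resulting inequality exhibits a subsequence of gradients that tends to zero.

The ingredients are known. The descent identity is from [7], and the projected form of $d_k$ in Lemma 2.1 is Cheng's two-term PRP direction [1]. The line search estimate is the usual first step toward the Zoutendijk condition. The use of short steps to control PRP directions goes back to Powell [6] and underlies Property (∗) of Gilbert and Nocedal [3]. The square of our ratio $u_k$ is the quantity estimated in [2]. Our contribution is the combined inequality (2.5) and the way the conclusions are drawn from it.

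Section 2 states the results and Section 3 proves them, using no result from the cited papers. Section 4 contains a comparison and further remarks.

## 2 Main results

The hypotheses of [2] are the following. Recall that $f$ is continuously differentiable throughout.

**Assumption 1.** The set $\Omega=\{x\in R^n: f(x)\le f(x_0)\}$ is bounded.

**Assumption 2.** For some $L>0$, we have $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $\Omega$.

The two lemmas need neither assumption. They apply whenever Algorithm 1 generates the directions involved, so the gradients in their denominators are nonzero.

**Lemma 2.1.** *Let $P_k=I-g_kg_k^T/\|g_k\|^2$ be the orthogonal projection onto $g_k^\perp$. Then*

$$d_k=-g_k+\beta_kP_kd_{k-1}\qquad(k\ge1), \tag{2.1}$$

$$g_k^Td_k=-\|g_k\|^2\qquad(k\ge0). \tag{2.2}$$

In particular, $d_k\ne0$. Define

$$u_k=\frac{\|d_k\|}{\|g_k\|^2}>0,\qquad \delta_k=\|y_k\|+2\sigma\|s_k\|. \tag{2.3}$$

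**Lemma 2.2.** *These numbers satisfy*

$$1\le\delta_ku_k, \tag{2.4}$$

$$\|g_{k+1}\|\,u_{k+1}\le2\delta_ku_k. \tag{2.5}$$

The next theorem contains Theorem 2.5 of [2], and does not require Assumption 2.

**Theorem 2.3.** *Under Assumption 1, every infinite run of Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*In particular, if $\epsilon>0$, the algorithm stops after finitely many steps.*

Lemma 2.2 also has a quantitative consequence, which is not needed for the theorem.

**Corollary 2.4.** *Suppose that $f_*=\inf f$ is finite and Assumption 2 holds. If Algorithm 1 completes $m\ge1$ steps, then*

$$\min_{0\le k<m}\|g_k\|^2\le\frac{K}{m},\qquad\text{where}\quad K=\frac{4(L+2\sigma)^2\,(f(x_0)-f_*)}{\rho}. \tag{2.6}$$

*Hence, for $\epsilon>0$, it takes at most $K\epsilon^{-2}$ steps.*

## 3 Proof of main results

**Proof of Lemma 2.1.** Identity (2.2) holds for $k=0$. If it holds for $k-1$, then $d_{k-1}^Ty_{k-1}=\|g_{k-1}\|^2+g_k^Td_{k-1}$, so (1.3) gives

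$$\theta_k=1+\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}\left(1-\frac{g_k^Tg_{k-1}}{\|g_k\|^2}\right)=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}.$$

Substitution in (1.2) yields (2.1). Since $g_k^TP_k=0$, identity (2.2) follows for $k$. □

**Proof of Lemma 2.2.** By (2.2), (1.5) and the Cauchy-Schwarz inequality,

$$\|g_k\|^2=y_k^Td_k-g_{k+1}^Td_k\le\delta_k\|d_k\|,$$

which is (2.4). Next, $\|P_{k+1}d_k\|\le\|d_k\|$ and $|\beta_{k+1}|\le\|g_{k+1}\|\|y_k\|/\|g_k\|^2$. Hence (2.1) and (2.4) give

$$\|g_{k+1}\|\,u_{k+1}=\frac{\|d_{k+1}\|}{\|g_{k+1}\|}\le1+\|y_k\|u_k\le2\delta_ku_k.\qquad\square$$

**Proof of Theorem 2.3.** By (1.4), the values $f(x_k)$ decrease, so the iterates lie in the compact set $\Omega$ and $f(x_k)$ converges. Thus $s_k\to0$, again by (1.4). Since $g$ is uniformly continuous on $\Omega$, we get $\delta_k\to0$.

By (2.4), $u_k\to\infty$, so $u_{k+1}>u_k$ for infinitely many $k$. Along these indices, (2.5) gives

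$$\|g_{k+1}\|\le2\delta_k\to0.\qquad\square$$

**Proof of Corollary 2.4.** Multiply the inequalities $\|g_{k+1}\|\le2\delta_ku_k/u_{k+1}$ for $0\le k\le m-2$, an empty product being $1$. Since $\|g_0\|u_0=1$, and $1/u_{m-1}\le\delta_{m-1}$ by (2.4), we obtain

$$\prod_{k=0}^{m-1}\|g_k\|\le\frac1{u_{m-1}}\prod_{k=0}^{m-2}(2\delta_k)\le\prod_{k=0}^{m-1}(2\delta_k).$$

The iterates lie in $\Omega$, so $\delta_k\le(L+2\sigma)\|s_k\|$. The arithmetic-geometric mean inequality and (1.4) now give

$$\min_{0\le k<m}\|g_k\|^2\le\Big(\prod_{k=0}^{m-1}4\delta_k^2\Big)^{1/m}\le\frac{4(L+2\sigma)^2}{m}\sum_{k=0}^{m-1}\|s_k\|^2\le\frac Km.$$

The left side exceeds $\epsilon^2$ by Step 1, which proves the last assertion. □

## 4 Final Remarks

The proof of Theorem 2.3 shares three elementary facts with the earlier arguments: the descent identity, the line search estimate and $s_k\to0$. After these, it needs only the one-line estimate (2.5) and the fact that a sequence tending to infinity increases infinitely often. Compared with [2], it omits the expansion of $\|d_k\|^2$, the Zoutendijk condition and the harmonic series. Compared with the argument of [8], it omits the upper bound on the gradients, the contraction factor and the geometric series. Unlike both, it uses no hypothetical lower bound on the gradients, no threshold index and no iterated recursion.

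For completeness, Step 2 can always be carried out when $f$ is bounded below, as it is under Assumption 1. The function

$$\varphi(\alpha)=f(x_k+\alpha d_k)+\rho\alpha^2\|d_k\|^2$$

tends to infinity as $\alpha\to\infty$, and $\varphi'(0)<0$ by (2.2). It therefore attains its minimum over $[0,\infty)$ at some $\alpha_k>0$. The inequality $\varphi(\alpha_k)\le\varphi(0)$ is (1.4), and $\varphi'(\alpha_k)=0$ implies (1.5) because $\rho<\sigma$.

Convergence without a Lipschitz gradient is studied in [4] for a truncated PRP parameter, and an $O(\epsilon^{-2})$ bound is proved in [5] for a restarted spectral method. Both methods enforce $\|d_k\|\le\kappa\|g_k\|$ for a constant $\kappa$, whereas Theorem 2.3 and Corollary 2.4 concern Algorithm 1 without any such safeguard. The corollary counts iterations only, not function evaluations within the line search. As in [2], we do not assert that the whole sequence $\|g_k\|$ tends to zero.

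## References

[1] W. Cheng, *A two-term PRP-based descent method*, Numer. Funct. Anal. Optim., **28**(2007), 1217–1230.

[2] S. Deng, X. Chen and Z. Wan, *Analysis on an improved global convergence for a spectral conjugate gradient method*, Int. J. Appl. Math. Stat., **31**(2013), no. 1.

[3] J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim., **2**(1992), 21–42.

[4] B. Li, T. Ni and Z. Zhang, *A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient*, arXiv:2204.07930, 2022.

[5] H. Mohammad, M. S. Muhammad, K. Mohammed and H. Choi, *A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration*, arXiv:2612.02940, 2026.

[6] M. J. D. Powell, *Restart procedures for the conjugate gradient method*, Math. Program., **12**(1977), 241–254.

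[7] Z. Wan, Z. L. Yang and Y. L. Wang, *New spectral PRP conjugate gradient method for unconstrained optimization*, Appl. Math. Lett., **24**(2011), 16–22.

[8] L. Zhang, W. Zhou and D. H. Li, *A descent modified Polak-Ribière-Polyak conjugate gradient method and its global convergence*, IMA J. Numer. Anal., **26**(2006), 629–640.

[9] G. Zoutendijk, *Nonlinear programming, computational methods*, in: J. Abadie (ed.), Integer and Nonlinear Programming, North-Holland, Amsterdam, 1970, 37–86.
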